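# On the Sample Complexity of Information Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sample complexity bound of Corduneanu and Jaakkola for conditionals with bounded information regularizer. Where the data density is high, the fundamental theorem of calculus writes every loss as a linear function of a single bounded feature vector. Uniform convergence then reduces to the variance of one sample mean. The proof uses no discretization and no union bound, and it improves the factor $\epsilon^{-4}\log(1/\epsilon)$ in the sample size to $\epsilon^{-2}$.

## 1 INTRODUCTION

Suppose that a conditional $p(y|x)$ is to be learned from labeled examples when the marginal $p(x)$ is already known. Information regularization (Szummer and Jaakkola, 2003) uses the marginal to penalize changes of the conditional where data is dense. The main theorem of (Corduneanu and Jaakkola, 2003), their Theorem 2, shows that in one dimension a bound on this penalty suffices for learning under square loss.

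Their proof, the only one we know of, replaces the concept class by a finite one. It discretizes both the domain and the values of the conditionals, and compares each concept with a representative under the true and then the empirical distribution. It takes union bounds over cells and over representatives, and balances four parameters. The later robustness method (Xu and Mannor, 2012) could dispense with the representatives, but it still needs a partition adapted to the accuracy and a union bound over sets of cells.

We show that no finite approximation is needed. Our proof consists of one identity, a variance computation, and McDiarmid's inequality, which the original argument also invokes.

The ingredients are standard. Writing a function value as an inner product with the derivative is the classical reproducing kernel construction for Sobolev spaces (Wahba, 1990). The closest use of it that we know is (Nadler, Srebro, and Zhou, 2009), where a density-weighted gradient penalty on the line is identified with a kernel norm. The probabilistic step is the usual one for bounded linear classes (Bartlett and Mendelson, 2002; Shawe-Taylor and Cristianini, 2004), and such bounds are applied to manifold regularization in (Mey, Viering, and Loog, 2019). Our contribution is to observe that, off the low-density set, the information regularizer makes the losses themselves a bounded linear class.

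## 2 INFORMATION REGULARIZATION AND UNIFORM CONVERGENCE

We work in the setting of (Corduneanu and Jaakkola, 2003). Let $\mathcal X\subseteq\mathbb R$ be an interval, possibly unbounded, and let $\mathcal Y=\{-1,1\}$. A concept is a conditional $h(y|x)$ that is continuous and piecewise differentiable in $x$. With primes denoting derivatives in $x$, and $0/0=0$, the concept class is

$$\mathcal I_\gamma(p)=\left\{h:\ \int_{\mathcal X}p(x)\sum_{y}\frac{h'(y|x)^2}{h(y|x)}\,dx\le\gamma\right\}.$$

The square loss is $L_h(x,y)=(h(y|x)-1)^2\in[0,1]$. We draw $n$ independent examples from $p(x)p(y|x)$, where the true conditional is arbitrary, and write $\hat{\mathrm E}$ for the sample average. The quantity to be bounded is[^1]

$$D=\sup_{h\in\mathcal I_\gamma(p)}\left|\hat{\mathrm E}[L_h]-\mathrm E[L_h]\right|.$$

### 2.1 COMPLEXITY OF THE MARGINAL

For a level $\alpha>0$, let $M_p(\alpha)=\{x:p(x)\le\alpha\}$ be the low-density set. The marginal enters the bound through two numbers: the probability $m_p(\alpha)$ of this set, and the number $c_p(\alpha)$ of maximal intervals that make up its complement. We assume that $c_p(\alpha)$ is finite, since otherwise the bound is vacuous.

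### 2.2 DERIVATION OF THE BOUND

**Theorem 1** *Let $\alpha>0$, $\delta\in(0,1)$ and $n\ge1$. With probability greater than $1-\delta$,*

$$D\le m_p(\alpha)+2\sqrt{\frac{\log(1/\delta)+c_p(\alpha)+\gamma/\alpha^2}{n}}.$$

To recover the theorem of Corduneanu and Jaakkola, let $\epsilon\in(0,1)$ and take their level $\alpha=m_p^{-1}(\epsilon^2)$. (Any level with $m_p(\alpha)\le\epsilon^2$ will do.) Theorem 1 gives $\Pr[D>\epsilon]<\delta$ whenever

$$n\ge\frac{4}{\epsilon^2(1-\epsilon)^2}\left[\log\frac1\delta+c_p\big(m_p^{-1}(\epsilon^2)\big)+\frac{\gamma}{\big(m_p^{-1}(\epsilon^2)\big)^2}\right].$$

This is their statement, with $\mathcal O(\epsilon^{-2})$ in place of $\mathcal O(\epsilon^{-4}\log(1/\epsilon))$ in front of the same bracket.

We use the bounded differences inequality (McDiarmid, 1989) in the following form. If a function $Z$ of $n$ independent variables changes by at most $1/n$ when any one of them is changed, then $\Pr[Z>\mathrm E[Z]+t]\le e^{-2nt^2}$ for all $t>0$.

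**Proof** Write $M=M_p(\alpha)$ and $c=c_p(\alpha)$. Let $I_1,\dots,I_c$ be the maximal intervals of $S=\mathcal X\setminus M$, and fix any points $a_j\in I_j$. We may replace $L_h$ by $g_h=L_h-\frac12$ without changing $D$. Since $4h(1-h)^2\le1$,

$$|g_h|\le\frac12,\qquad (g_h')^2=4(1-h)^2(h')^2\le\frac{(h')^2}{h}.\tag{1}$$

*The loss is linear on $S$.* For $x\in I_j$, the fundamental theorem of calculus gives[^2]

$$g_h(x,y)=g_h(a_j,y)+\int_{a_j}^{x}\frac{\sqrt{p(t)}\,g_h'(t,y)}{\alpha}\cdot\frac{\alpha}{\sqrt{p(t)}}\,dt=\langle w_h,\phi(x,y)\rangle.\tag{2}$$

The inner product is that of $\mathbb R^{2c}\oplus L^2(S\times\mathcal Y)$, with Lebesgue measure on $S$ and counting measure on $\mathcal Y$. The two vectors are read off from (2):

- $w_h$ consists of the $2c$ numbers $g_h(a_j,y)$ and the function $\sqrt p\,g_h'/\alpha$.
- $\phi(x,y)$ consists of the unit vector with index $(j,y)$ and the function that equals $\operatorname{sign}(x-a_j)\,\alpha/\sqrt{p(t)}$ at the points $(t,y)$ with $t$ between $a_j$ and $x$, and is zero elsewhere.

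Set $\phi(x,y)=0$ for $x\in M$. By (1), and because $\alpha^2/p\le p$ on $S$,

$$\|w_h\|^2\le\frac c2+\frac{\gamma}{\alpha^2},\qquad \|\phi\|^2\le1+\max_j\int_{I_j}\frac{\alpha^2}{p}\le2.\tag{3}$$

*One sample mean controls all concepts.* The difference $g_h-\langle w_h,\phi\rangle$ vanishes on $S$ and has absolute value at most $\frac12$ on $M$. The Cauchy–Schwarz inequality therefore gives

$$D\le\frac{\hat{\mathrm E}[\mathbf 1_M]+\mathrm E[\mathbf 1_M]}{2}+\sqrt{\frac c2+\frac\gamma{\alpha^2}}\;\left\|\hat{\mathrm E}[\phi]-\mathrm E[\phi]\right\|.$$

By independence, $\mathrm E\|\hat{\mathrm E}[\phi]-\mathrm E[\phi]\|^2=\frac1n\left(\mathrm E\|\phi\|^2-\|\mathrm E[\phi]\|^2\right)\le\frac2n$. Taking expectations,

$$\mathrm E[D]\le m_p(\alpha)+\sqrt{\frac{c+2\gamma/\alpha^2}{n}}.\tag{4}$$

*Concentration.* Changing one example changes $D$ by at most $1/n$. Hence $D\le\mathrm E[D]+\sqrt{\log(1/\delta)/n}$ except with probability at most $\delta^2<\delta$. The theorem follows from (4) and $\sqrt u+\sqrt v\le\sqrt{2(u+v)}$. □

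#### 2.2.1 Extensions

The number of labels was used only to count the coordinates $g_h(a_j,y)$. Theorem 1 thus holds for the same loss and any finite $\mathcal Y$, with $c_p(\alpha)$ replaced by $|\mathcal Y|\,c_p(\alpha)/2$.

The maximality of the intervals was not used at all, and this lets us improve the dependence on $\gamma$. For binary labels and $\gamma>0$, put $N=\lceil\sqrt\gamma/\alpha\rceil$. Cutting $S$ at $N-1$ quantiles of $p$ leaves at most $c+N-1$ intervals, each of probability at most $1/N$. Use these intervals in (2), and replace $\alpha$ by $\alpha\sqrt N$ in the definitions of $w_h$ and $\phi$. We still have $\|\phi\|^2\le2$, while

$$2\|w_h\|^2\le c+N-1+\frac{2\gamma}{N\alpha^2}\le c+\frac{3\sqrt\gamma}{\alpha}.$$

In place of (4) we obtain

$$\mathrm E[D]\le m_p(\alpha)+\sqrt{\frac{c_p(\alpha)+3\sqrt\gamma/\alpha}{n}}.\tag{5}$$

Appendix A shows that the square root term is optimal up to a constant factor, in the worst case over distributions.

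## 3 DISCUSSION

The proof gives each measure of complexity a direct meaning. The count $c_p(\alpha)$ pays for the value of the loss at one point of each dense interval. The ratio $\gamma/\alpha^2$ pays for its derivative. The mass $m_p(\alpha)$ is the part of the distribution on which the linear representation is not used.

The dimension matters because the feature vector in (2) must have finite norm. In two or more dimensions a squared gradient penalty no longer controls point values (Nadler, Srebro, and Zhou, 2009), so our argument, like the original theorem, is confined to the line.

## A SHARPNESS OF THE BOUND

The following result complements (5). It plays no part in the proof of Theorem 1.

**Theorem 2** *Let $c\ge1$ be an integer, let $\alpha,\gamma>0$, and put $V=\sqrt\gamma/\alpha$. There is a distribution on $\mathbb R\times\{-1,1\}$ with $m_p(\alpha)=0$ and $c_p(\alpha)=c$ such that, for all $n\ge c+V$,*

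$$\mathrm E[D]\ge\frac1{45}\sqrt{\frac{c+V}{n}}.$$

**Proof** We use the standard construction with disjoint signed bumps. Let $p=2\alpha$ on $c$ disjoint closed intervals of length $1/(2\alpha c)$, and $p=0$ elsewhere. Let $y$ be a fair sign independent of $x$. Divide the support into $K$ equal cells, and place a function $b_k$ on cell $k$, zero on the rest of the support, as follows.

- If $V<3c$, take $K=c$ and $b_k=\frac14$ on its cell.
- Otherwise let $K$ be the largest multiple of $c$ not exceeding $V/3$. Let $b_k$ be the symmetric tent of height $\frac14$ on its cell, which has slopes $\pm\alpha K$.

In both cases $(c+V)/7\le K\le n$.

Given signs $\sigma_k$, let $u=\sum_k\sigma_kb_k$ on the support. Extend $u$ linearly across the gaps and by constants on the two tails, and put $h_\pm(y|x)=\frac12\pm yu(x)$. The regularizer of either concept is $\int p\,(u')^2/(\frac14-u^2)$. This is zero in the first case and at most $\frac{16}3\alpha^2K^2\le\gamma$ in the second, so $h_\pm\in\mathcal I_\gamma(p)$.

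The difference $L_{h_-}-L_{h_+}=2yu$ has mean zero, so $D\ge\hat{\mathrm E}[yu]$. Maximizing over the signs gives

$$D\ge\frac1n\sum_{k=1}^K|T_k|,\qquad T_k=\sum_{i=1}^ny_ib_k(x_i).$$

Let $s=\mathrm E[T_k^2]$. Then $s\ge n/(48K)\ge1/48$, and $\mathrm E[T_k^4]\le3s^2+s/16\le6s^2$. Hölder's inequality gives $\mathrm E|T_k|\ge s^{3/2}/\mathrm E[T_k^4]^{1/2}\ge\sqrt{s/6}$. Thus $\mathrm E[D]\ge\sqrt{K/(288n)}$, and the claim follows from $7\cdot288<45^2$. □

[^1]: The continuous functions on an interval form a separable metric space under locally uniform convergence. By dominated convergence the supremum may be taken over a fixed countable subfamily, so $D$ is measurable.

[^2]: By (3), both factors in the integrand are square integrable, so $g_h'$ is integrable on $I_j$. The map $\phi$ is bounded and is continuous in $x$ on each $I_j$, so its mean exists.
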